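\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof \/}}{\hfill $\Box$\vskip 0.1in}

\newcommand{\Exp}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Emptying a Network That Never Idles:\\
A P\'olya Theorem for Critical Push-Pull Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In networks of push-pull type the servers generate their own input and may never idle. Nazarathy, Rojas-Nandayapa and Salisbury gave a rank condition under which no policy is positive recurrent. We ask whether such a network can still be emptied infinitely often. We assume fixed routes, exponential processing times and preemption, and that every server can generate jobs. If each job brings the same mean work to all servers, we prove that a recurrent policy exists exactly when an effective dimension $\delta$ is at most $2$, and that otherwise every policy is transient. A recurrent policy always exists with two or three servers, while both cases occur with any larger number. For the wider class of rank-deficient networks that can balance their load using all job streams, $\delta\le2$ is still sufficient. If $\delta>2$, a recurrent policy must let the queues exceed $t/(\log t)^\gamma$ at arbitrarily large times $t$, for every $\gamma>2/(\delta-2)$. We construct a seven server network with $\delta>2$ that has a recurrent policy and for which this exponent is sharp.
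\end{abstract}

\end{frontmatter}

\section{Introduction}

A server with an unlimited supply of raw material always has something to do. Networks of such servers can sometimes run at full utilization with positive recurrent queues, as was shown for the push-pull network in \cite{KNW} and for certain rings and re-entrant lines in \cite{GLNWZ}. Nazarathy, Rojas-Nandayapa and Salisbury \cite{NRS} found an obstruction. A vector in the kernel of the action drift matrix gives a linear function of the queues that is a martingale under every policy, and a non-degenerate martingale of this kind rules out positive recurrence. Their argument uses one vector of the kernel. In this paper we use the whole kernel to answer a question that it leaves open: can the network at least be emptied again and again?

Our model is the re-entrant network of \cite[Section~3.2]{NRS} with any number $K\ge2$ of servers. There are $S$ job streams. Stream $i$ consists of operations $(i,0),\ldots,(i,n_i)$, where $n_i\ge1$. The \emph{push} operation $(i,0)$ draws on an infinite supply, and each other operation has its own queue, so there are $M=\sum_i n_i$ queues. Operation $o$ is performed by server $\sigma(o)$ and takes an exponential time with rate $\mu_o$ and mean $m_o=1/\mu_o$. Preemption is allowed. \emph{We assume throughout that every server has a push operation}, so that idling can be avoided in every state.

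The state is the queue length vector $X_t\in\mathbb{Z}_+^M$. Completion of $o=(i,j)$ changes it by $b_o=e_{(i,j+1)}-e_{(i,j)}$, where $e_{(i,0)}=e_{(i,n_i+1)}=0$. An \emph{allocation} is a point of
\[
\cU=\Big\{u\ge0:\ \sum_{o:\,\sigma(o)=k}u_o=1\ \mbox{ for every server } k\Big\}.
\]
It is \emph{available} at $x$ if it gives no time to an empty queue. Its generator and drift are
\[
\cL_uf(x)=\sum_o u_o\mu_o\big(f(x+b_o)-f(x)\big),\qquad \Delta(u)=\sum_o u_o\mu_ob_o .
\]
A \emph{policy} is a predictable, possibly randomized, choice $u(t)$ of available allocations. The extreme points of $\cU$ are the \emph{actions} of \cite{NRS}. Their drifts are, up to positive factors, the rows of the action drift matrix $\mathbf{D}$.

Let $w_i=\sum_j m_{i,j}e_{\sigma(i,j)}\in\RL^K$ be the mean work that a job of stream $i$ brings to the servers, and let $\one=(1,\ldots,1)'$. The network is \emph{critical} if every $w_i$ is a multiple of $\one$. For $K=2$ this is the definition in \cite[Section~3.2]{NRS}. More generally, it is \emph{balanced} if $\sum_i\nu_iw_i=\one$ for some strictly positive flow rates $\nu_i$. The push-pull rings of \cite{NRS} with equal push and pull rates are balanced.

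\begin{definition}
A network is {\bf emptiable} if there is a policy under which, from every initial state, almost surely $X_t=0$ at arbitrarily large times. It is {\bf inherently transient} if $|X_t|\to\infty$ almost surely under every policy and from every initial state.
\end{definition}

The critical push-pull network itself has null recurrent policies \cite[Theorem~1]{KNW}. We know of no earlier criterion for larger fully utilized networks. The closest queueing result is that of Popov \cite{Popov}: an irreducible Jackson network without overloaded nodes is recurrent if and only if at most two nodes have load one. In the presence of control, counting dimensions is not enough. Peres, Popov and Sousi \cite{PPS} showed that an adapted choice among centered step laws can make a walk recurrent in any dimension, and gave a trace condition sufficient for transience. For controlled diffusions, Armstrong, Sirakov and Smart \cite{ASS} related recurrence to the scaling exponent of a fundamental solution. Our effective dimension $\delta$ is their exponent plus two, for an operator built from the network.

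Our first result is that a critical network is emptiable if $\delta\le2$ and inherently transient if $\delta>2$. Every critical network with two or three servers is therefore emptiable. On the other hand, take four servers and four streams, let stream $k$ visit servers $k,k+1,k+2,k+3$ modulo $4$, and let all rates be $1$. This network is inherently transient, although its queues can be kept of order $\sqrt{t\log\log t}$.

The number $\delta$ involves only allocations with zero drift. A policy can use the other allocations, with their different covariances, for as long as it likes, by letting the queues grow. This is why the theorem does not follow from the results on walks and diffusions. We show that such growth is of no use in a critical network, through an exact identity that turns superharmonic functions of a random walk into superharmonic functions of the network.

Our second result is that growth can be of use in a balanced network with $\mathrm{rank}(\mathbf{D})<M$. Such a network is still emptiable if $\delta\le2$. If $\delta>2$, any policy that empties it infinitely often must produce queues of almost linear size. We give a network in which this can be done, and for which our lower bound has the right power of $\log t$.

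Section~2 defines $\delta$ and treats critical networks. Section~3 treats balanced networks and constructs the policies. Section~4 lists what remains open.

\section{Critical Networks are Emptiable up to Effective Dimension Two}

\subsection{The Effective Dimension}
\label{sec:dim}

In this subsection the network is only assumed to be balanced. Let $\cE\subset\RL^K$ be the orthogonal complement of $w_1,\ldots,w_S$, let $\pi$ be the orthogonal projection onto $\cE$, and put $d=\dim\cE$. Then $\pi\one=0$, and a critical network has $d=K-1$. Define a linear map $Z:\RL^M\to\cE$ by
\[
Ze_{(i,j)}=\sum_{l<j}m_{i,l}\,\pi e_{\sigma(i,l)} .
\]
Since $\pi w_i=0$, every operation, including the last of a stream, satisfies
\begin{equation}
\label{eq:Zb}
Zb_o=m_o\,\pi e_{\sigma(o)} .
\end{equation}
Hence $Z$ is onto and $Z\Delta(u)=\pi\one=0$. Thus $Z_t:=ZX_t$ is a martingale under every policy.

\begin{lemma}
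\label{lem:kernel}
We have $\ker\mathbf{D}=Z'\cE$, so $d=M-\mathrm{rank}(\mathbf{D})$. The set $\Delta(\cU)$ is a neighbourhood of $0$ in $\ker Z$.
\end{lemma}
\begin{proof}
We have just seen that $Z'\cE\subset\ker\mathbf{D}$. Suppose $\mathbf{D}\alpha=0$. Comparing actions that differ at one server shows that $\mu_o\alpha'b_o$ depends only on $\sigma(o)$. Call it $y_{\sigma(o)}$. From $\sum_jb_{(i,j)}=0$ we get $y'w_i=0$, so $y\in\cE$. By \eqref{eq:Zb}, $\alpha'b_o=y'Zb_o$, and the $b_o$ span $\RL^M$. Thus $\alpha=Z'y$.

It follows that $\Delta(\cU)$ spans $\ker Z$. The allocation $u_{(i,j)}=\nu_im_{i,j}$ has zero drift and lies in the relative interior of $\cU$, which gives the last claim.
\end{proof}

\emph{From now on we assume $d\ge1$.} If $0\ne y\in\cE$, then by \eqref{eq:Zb} every action can change $y'Z_t$. So by \cite[Theorem~3.1]{NRS}, no stationary deterministic policy has a positive recurrent class that is entered almost surely.

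The covariance rate of $Z_t$ under $u$ is
\[
\Gamma(u)=\sum_ou_om_o\,(\pi e_{\sigma(o)})(\pi e_{\sigma(o)})'.
\]
Its eigenvalues on $\cE$ lie between $\min_om_o$ and $\max_om_o$. Let
\[
\cU_0=\{u\in\cU:\Delta(u)=0\}.
\]
By a \emph{gauge} we mean a function $\rho$ on $\cE$ that is positively homogeneous of degree one, and is positive and $C^2$ away from $0$. For $z\neq0$ put
\[
a_u(z)=\nabla\rho'\,\Gamma(u)\nabla\rho,\qquad
Q_u(z)=1+\frac{\rho\,\tr(\Gamma(u)D^2\rho)}{a_u(z)} .
\]
Since $z'\nabla\rho=\rho$, the function $a_u$ is bounded away from $0$ and $\infty$.

\begin{lemma}
\label{lem:dim}
There is a unique number $\delta$, the {\bf effective dimension}, such that some gauge satisfies
\begin{equation}
\label{eq:delta}
\min_{u\in\cU_0}Q_u(z)=\delta\qquad\mbox{for all }z\ne0 .
\end{equation}
This gauge can be taken in $C^{2,\theta}_{\rm loc}(\cE\setminus\{0\})$ for some $\theta\in(0,1/2]$. In any linear coordinates on $\cE$,
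\begin{equation}
\label{eq:bounds}
\min_{u\in\cU_0}\frac{\tr\Gamma(u)}{\lambda_{\max}(\Gamma(u))}\ \le\ \delta\ \le\ d .
\end{equation}
\end{lemma}
\begin{proof}
For $d=1$ take $\rho=|z|$ and $\delta=1$. For $d\ge2$, the operator $F(N)=\min_{u\in\cU_0}(-\tr(\Gamma(u)N))$ is uniformly elliptic and positively homogeneous. For any such operator, \cite[Theorem~3]{ASS} gives a viscosity solution of $F(D^2\Phi)=0$ away from $0$ with one of two properties. Either $\Phi(tz)=t^{-\alpha^*}\Phi(z)$ and $\alpha^*\Phi>0$ for some nonzero $\alpha^*>-1$, or $\Phi(tz)=\Phi(z)-\log t$, in which case we set $\alpha^*=0$. As $F$ is concave, $\Phi$ is locally $C^{2,\theta}$ by the Evans--Krylov theorem \cite[Theorem~6.6]{CC}. Put $\rho=|\Phi|^{-1/\alpha^*}$ or $\rho=e^{-\Phi}$ respectively. In both cases $D^2\Phi$ is a negative multiple of $\rho D^2\rho-(\alpha^*+1)\nabla\rho\nabla\rho'$. This gives \eqref{eq:delta} with $\delta=\alpha^*+2$.

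Let $\tilde\rho$ be another gauge. At a minimum point of $\rho/\tilde\rho$, a multiple of $\tilde\rho$ touches $\rho$ from below, so $Q_u\ge\tilde Q_u$ there for all $u$. At a maximum point $Q_u\le\tilde Q_u$. This proves uniqueness. For $\tilde\rho=|z|$ we have $\tilde Q_u=|z|^2\tr\Gamma(u)/z'\Gamma(u)z$, which gives the lower bound in \eqref{eq:bounds}. For the upper bound, note that \eqref{eq:delta} does not depend on the coordinates, and choose them so that $\Gamma(u)=I$ for one $u\in\cU_0$.
\end{proof}

The ratio in \eqref{eq:bounds} is the one in the trace condition of \cite{PPS}. We now fix the gauge of Lemma~\ref{lem:dim}, and regard functions of $z$ as functions of $x$ through $z=Zx$. Positive constants $c,C$ may change from line to line. By Taylor's formula, for fixed $\beta>0$ and uniformly in $u$ as $\rho\to\infty$,
\begin{align}
\cL_u\rho^{-\beta}&=\tfrac{\beta}{2}\,a_u\,\rho^{-\beta-2}\big(\beta+2-Q_u+O(\rho^{-\theta})\big),\label{eq:power}\\
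\cL_u\log\rho&=\tfrac12\,a_u\,\rho^{-2}\big(Q_u-2+O(\rho^{-\theta})\big).\label{eq:log}
\end{align}

We also need some estimates that hold for all policies. The martingale $W_t=X_t-X_0-\int_0^t\Delta(u(s))\,ds$ has bounded jumps and bounded jump rate, so Bernstein's inequality gives
\begin{equation}
\label{eq:bern}
\Prob\Big(\sup_{s\le t}|W_s|\ge a\Big)\le C\exp\big(-ca^2/(t+a)\big).
\end{equation}
Let $Z_t^*=\sup_{s\le t}|Z_s|$ and $T_n=\inf\{t:\rho(Z_t)\ge2^n\}$. Almost surely,
\begin{equation}
\label{eq:T}
Z_t^*=O\big(\sqrt{t\log\log t}\big),\qquad \frac{c\,4^n}{\log n}\le T_n\le C\,4^n\log n\quad\mbox{for large }n .
\end{equation}
The first two bounds follow from $Z_t=Z_0+ZW_t$, \eqref{eq:bern} and Borel--Cantelli. For the last, $|Z_t|^2-ct$ is a submartingale, so from any time the conditional mean of the remaining wait for $T_n$ is at most $C4^n$. Hence $\Prob(T_n>2Cl4^n)\le2^{-l}$ for integers $l$, and Borel--Cantelli applies again. In particular $Z_t$ is almost surely unbounded.

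\subsection{The Dichotomy}

\begin{theorem}
\label{thm:critical}
A critical network is emptiable if $\delta\le2$ and inherently transient if $\delta>2$.
\end{theorem}
\begin{proof}
The first claim is a case of Theorem~\ref{thm:rec} below. Suppose $\delta>2$. Let $\xi_i\in\RL^K$ be the random work of one job of stream $i$, that is, $\xi_i=\sum_j\tau_{i,j}e_{\sigma(i,j)}$ with independent exponentials $\tau_{i,j}$ of means $m_{i,j}$. Write $w_i=c_i\one$. The allocation $u^i$ that gives time $m_{i,j}/c_i$ to each operation $(i,j)$, and none to other streams, belongs to $\cU_0$. This is where criticality is used. The vector $\pi\xi_i$ is centered with covariance $c_i\Gamma(u^i)$. Take $f$ from Lemma~\ref{lem:super} below for these vectors, and put $g=f\circ\pi$. Then
\begin{equation}
\label{eq:g}
\Exp g(y+\xi_i)\le g(y)\quad\mbox{for all } y,i,\qquad\qquad \sum_{k=1}^K\partial_kg=0 .
\end{equation}

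Add to the jobs present in state $x$ one raw job of each stream. The number of these jobs that still need operation $(i,j)$ is
\[
N_{(i,j)}(x)=1+\sum_{1\le l\le j}x_{(i,l)} .
\]
Let $V(x)=\sum_oG_oe_{\sigma(o)}$, where the $G_o$ are independent and $G_o$ is a sum of $N_o(x)$ independent exponentials of rate $\mu_o$. Thus $V(x)$ is the random work remaining in these jobs. Define
\[
H(x)=\Exp g(V(x)).
\]
Let $V^o(x)$ be $V(x)$ with one term of $G_o$ removed. If $o$ serves a nonempty queue, then $V(x+b_o)$ has the law of $V^o(x)$. If $o=(i,0)$, it has the law of $V^o(x)+\xi_i$, with $\xi_i$ independent. An exponential variable $\tau$ of rate $\mu$ satisfies $\mu(\Exp\phi(\tau)-\phi(0))=\Exp\phi'(\tau)$ when $\phi'$ is bounded and continuous. Therefore
\[
\mu_o\big(\Exp g(V^o(x))-\Exp g(V(x))\big)=-\Exp\partial_{\sigma(o)}g(V(x)).
\]
Multiply by $u_o$ and sum over $o$. Since no server idles, the right-hand sides add up to $-\Exp\sum_k\partial_kg(V(x))=0$. So for every available $u$,
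\begin{equation}
\label{eq:lift}
\cL_uH(x)=\sum_{i=1}^Su_{(i,0)}\,\mu_{i,0}\,\Exp\Big[g\big(V^{(i,0)}(x)+\xi_i\big)-g\big(V^{(i,0)}(x)\big)\Big].
\end{equation}
By \eqref{eq:g} this is nonpositive. Thus $H(X_t)$ is a positive supermartingale under every policy, and it converges.

Next, $H(x)\to0$ as $|x|\to\infty$. Indeed, some operation has $N_o(x)\ge|x|/S$, and the supremum of the gamma density of $G_o$ tends to $0$ as $N_o\to\infty$. Since $\pi e_{\sigma(o)}\neq0$, conditioning on the other variables shows that $|\pi V(x)|\to\infty$ in probability.

As $X_t$ is unbounded, the limit of $H(X_t)$ must be $0$. Since $H$ is positive at every state, $|X_t|\to\infty$.
\end{proof}

The lemma that we used follows the argument of \cite[Theorem~1.3]{PPS}, with $\rho$ in place of the Euclidean norm.

\begin{lemma}
\label{lem:super}
Let $\delta>2$. Let $\eta_1,\ldots,\eta_S$ be centered random vectors in $\cE$ with all moments finite, each with covariance a positive multiple of some $\Gamma(u)$, $u\in\cU_0$. Then there is a smooth $f:\cE\to(0,\infty)$, with bounded gradient and tending to $0$ at infinity, such that $\Exp f(z+\eta_i)\le f(z)$ for all $z$ and $i$.
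\end{lemma}
\begin{proof}
Fix $0<\beta<\delta-2$ and let $f_r=\min(\rho^{-\beta},r^{-\beta})$. Expand $f_1(z+\eta_i)$ to second order on the event $|\eta_i|\le|z|/2$. The complement contributes less than any power of $|z|^{-1}$. As in \eqref{eq:power}, using $Q_u\ge\delta$ on $\cU_0$,
\[
\Exp f_1(z+\eta_i)-f_1(z)\le-c\rho^{-\beta-2}+C\rho^{-\beta-2-\theta}\le0
\]
whenever $\rho(z)\ge r$, for some $r\ge1$. For such $z$ we have $f_r(z)=f_1(z)$, and $f_r\le f_1$ everywhere. At all other $z$ the function $f_r$ takes its maximum value. So $f_r$ satisfies the required inequality everywhere. Convolving with a smooth, compactly supported probability density preserves the inequality and gives $f$.
\end{proof}

\begin{corollary}
\label{cor:servers}
\begin{enumerate}
\item[(a)] Every critical network with two or three servers is emptiable.
\item[(b)] A critical network with $K\ge4$ servers, in which $\mu_o$ depends only on $\sigma(o)$, is inherently transient.
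\item[(c)] For every $K\ge4$ there are two critical networks with $K$ servers, $K$ streams and $w_1=\cdots=w_K=\one$, of which one is emptiable and the other inherently transient.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $\delta\le d\le2$. In (b), $\Gamma(u)$ does not depend on $u$, so \eqref{eq:bounds} in suitable coordinates gives $\delta=K-1>2$.

For (c), let stream $k$ have a push operation of mean $1$ at server $k$, followed by $N$ operations of mean $1/N$ at each other server. If $N=1$, part (b) applies. In general $\pi\xi_k$ has covariance proportional to $\pi(I+(N-1)e_ke_k')\pi$. Consider the walk $Y_n$ on $\mathbb{Z}^K$ that picks its coordinate of largest modulus (the first, if there is a tie) with weight $N$, each other coordinate with weight $1$, and changes the chosen one by $\pm1$ with equal probabilities. By \cite[Theorem~1.5]{PPS} it is recurrent for large $N$. The step laws of $\pi Y_n$ have covariances proportional to those of the $\pi\xi_k$. If $\delta>2$, Lemma~\ref{lem:super} would make $f(\pi Y_n)$ a convergent supermartingale. This is impossible, because $Y_n$ visits every site infinitely often and $f\circ\pi$ is not constant on $\mathbb{Z}^K$. Hence $\delta\le2$ for large $N$.
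\end{proof}

\section{Generalizations}

Throughout this section the network is balanced and $d\ge1$.

\subsection{Balanced Networks of Effective Dimension at Most Two}

\begin{theorem}
\label{thm:rec}
A balanced network with $d\ge1$ and $\delta\le2$ is emptiable, by a policy under which $|X_t|=O(\sqrt{t\log\log t})$ almost surely. It also has a stationary deterministic policy under which the empty state is reached almost surely from every state and is null recurrent.
\end{theorem}

By \eqref{eq:bounds} the theorem applies whenever $d\in\{1,2\}$. This includes the even rings shown to be non-stabilizable in \cite{NRS}, for which $d=1$.
\vskip 0.1in

\begin{proof}
The first claim follows from Lemmas~\ref{lem:tube}(b) and~\ref{lem:rounds} below.

Under any policy, the conditional law of the next jump is a mixture of the jump laws of the available actions. So in the decision problem for the jump chain, the maximal probability of reaching $0$ is $1$ from every state. Ornstein \cite{Orn} proved that on a countable state space, for each $\epsilon>0$, one stationary deterministic policy attains at least $1-\epsilon$ times this maximal probability from all states. Take $\epsilon=1/2$. By L\'evy's zero-one law, the resulting policy reaches $0$ almost surely from every state. It is not positive recurrent, as noted in Section~\ref{sec:dim}.
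\end{proof}

We must keep all queues nonempty while using allocations close to the minimizers in \eqref{eq:delta}. The first step is to follow a fluid path with safety stocks, a standard device in network control \cite{Meyn}.

\begin{lemma}[Steering]
\label{lem:steer}
There is a vector $p\in\ker Z$ with all coordinates positive. Further, let $n$ be large, and let $x\in\mathbb{Z}_+^M$ and $\bar x\in\RL^M$ satisfy $Z\bar x=Zx$ and $|x|,|\bar x|\le n$, with all coordinates of $\bar x$ greater than $n^{2/3}$. Then there is a control from $x$, of duration at most $Cn$, throughout which
\[
|X_t|\le Cn,\qquad |Z_t-Zx|\le Cn^{2/3}.
\]
It either ends within $n^{2/3}$ of $\bar x$ or {\em fails}, and it fails with probability at most $C\exp(-cn^{1/3})$.
\end{lemma}
\begin{proof}
For $0\le l<\max_in_i$, let $u^{(l)}$ give time $\zeta^j$ to each operation $(i,j)$ with $1\le j\le l$, and share the remaining time of each server equally among its push operations. For small $\zeta>0$, coordinate $(i,j)$ of $\Delta(u^{(l)})$ is positive if $j\le l+1$ and zero otherwise. Let $p$ be the last of these drifts.

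Define a deterministic path from $x$ by using $u^{(0)},u^{(1)},\ldots$ in turn, each for time $n$. Every queue served during a stage has gained at least $cn$ in the preceding stage and does not decrease. After the last stage all coordinates are at least $cn$. Continue along the straight line to $\bar x$. By Lemma~\ref{lem:kernel} this can be done with a fixed allocation in time at most $Cn$. Along the whole path, every queue being served exceeds $n^{2/3}$.

Apply the same allocations to the network, and stop with a failure as soon as $|W_t|>n^{2/3}$. Until then they are available. The claims follow from \eqref{eq:bern}.
\end{proof}

Let $A:\cE\to\RL^M$ be a linear right inverse of $Z$, and define
\[
x^*(z)=Az+\kappa\rho(z)p,\qquad q(x)=x-x^*(Zx)\in\ker Z,
\]
with $\kappa$ so large that every coordinate of $x^*(z)$ is at least $2\rho(z)$. For large $r$ consider the \emph{tube}
\[
\cT=\{x\in\mathbb{Z}_+^M:\ \rho(Zx)>r,\ |q(x)|<\rho(Zx)\}.
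\]
In $\cT$ all queues are nonempty. In $\cT$ and one jump beyond it, $|x|\le C\rho$ and $\rho\ge r/2$. Let $u^*(z)$ be a minimizer in \eqref{eq:delta}. By Lemma~\ref{lem:kernel} there are $c_0>0$ and allocations $\hat u(x)$ with drift $-c_0q/|q|$, read as $0$ if $q=0$. The \emph{tube control} is
\[
u(x)=(1-\rho^{-1/2})\,u^*(Zx)+\rho^{-1/2}\,\hat u(x),
\]
used until the process leaves $\cT$. The weight of $\hat u$ tends to zero, which lets us include the borderline case $\delta=2$.

\begin{lemma}
\label{lem:tube}
For large enough $r$, the tube control started at any $x\in\cT$ has the following properties.
\begin{enumerate}
\item[(a)] It leaves $\cT$ at a state with $\rho>r$ with probability at most $|q(x)|/\rho(Zx)+1/8$.
\item[(b)] If $\delta\le2$, it leaves $\cT$ almost surely.
\item[(c)] If $\delta>2$ and $0<\gamma<2/(\delta-2)$, then almost surely on the event that it never leaves $\cT$, we have $\liminf_{t\to\infty}\rho(Z_t)^2(\log t)^\gamma/t=0$.
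\end{enumerate}
\end{lemma}
\begin{proof}
Write $\cL$ for $\cL_{u(x)}$. We have $Q_{u(x)}=\delta+O(\rho^{-1/2})$. So by \eqref{eq:power}, for each $\beta>\max(\delta-2,0)$,
\begin{equation}
\label{eq:sub}
\cL\rho^{-\beta}\ge c\rho^{-\beta-2}\qquad\mbox{in $\cT$, for large }\rho .
\end{equation}

(a) Fix such a $\beta$ and an integer $\ell>\beta+1$, and let $J=(|q|/\rho)^{2\ell}$. Motion in a direction of $\ker Z$ leaves $\rho$ fixed and translates $q$. So the first order term of $\cL J$ is $-2\ell c_0\rho^{-2\ell-1/2}|q|^{2\ell-1}$. The map $q$ has bounded first derivatives and second derivatives of order $1/\rho$. Since $|q|<\rho$, the second derivatives of $J$ within one jump of the current state are $O((1+|q|)^{2\ell-2}\rho^{-2\ell})$. Hence
\[
\cL J\le\rho^{-2\ell}\Big(C(1+|q|)^{2\ell-2}-c\rho^{-1/2}|q|^{2\ell-1}\Big)\le C\rho^{-\ell-1},
\]
because the bracket is negative unless $|q|\le C\rho^{1/2}$. By \eqref{eq:sub}, for large $r$ the process $J-\rho^{-\beta}$, stopped on leaving $\cT$, is a bounded supermartingale. At an exit with $\rho>r$ we have $J\ge1$. The probability of such an exit is therefore at most $J(x)+(r/2)^{-\beta}$, which gives (a).

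(b) Take $0<\beta<\theta$. By \eqref{eq:log} and \eqref{eq:sub},
\[
\cL(\log\rho-\rho^{-\beta})\le C\rho^{-2-\theta}-c\rho^{-2-\beta}\le0
\]
in $\cT$ for large $r$. The stopped process is a supermartingale bounded below, so it converges. As $Z_t$ is unbounded, the exit time is finite.

(c) Choose $\beta$ with $\delta-2<\beta<2/\gamma$, and put $r_n=2^nn^{-1/\beta}$. Suppose that $n$ is large and that the control is running at $T_n$. Let $P_n$ be the conditional probability that by $T_{n+1}$ the process leaves $\cT$ or reaches $\rho\le r_n$. Optional stopping for the submartingale $\rho^{-\beta}$ gives
\[
(2^n+C)^{-\beta}\le P_n\,(r_n/2)^{-\beta}+2^{-(n+1)\beta},
\]
so $P_n\ge c/n$. On the event of no exit, the conditional Borel--Cantelli lemma now gives infinitely many $n$ with $\rho(Z_t)\le r_n$ for some $t\in[T_n,T_{n+1}]$. At these times, by \eqref{eq:T},
\[
\rho(Z_t)^2(\log t)^\gamma/t\le Cn^{\gamma-2/\beta}\log n\to0 .
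\]
\end{proof}

From a given finite set of states, $0$ can be reached with probability bounded below by a \emph{draining attempt}. Choose an integer $N$ larger than the number of operations still needed by the jobs of any of these states. For $N$ jumps, use actions that serve a nonempty queue whenever there is one. The attempt visits $0$ with probability at least $(\min_o\mu_o/\sum_o\mu_o)^N$.

Fix $r$ as in Lemma~\ref{lem:tube}, then $\kappa_1\ge1$ such that $|x^*(Zx)|\le\kappa_1|x|/2$ for all $x$, and then a large $s_*$. The \emph{round policy} runs consecutive rounds. A round starting at $x$ is as follows.
\begin{enumerate}
\item If $|x|\le s_*$, it consists of a draining attempt.
\item Otherwise put $n=\kappa_1|x|$ and steer to $\bar x=x^*(Zx)+n^{3/4}p$. If this fails, the round ends. If not, we arrive at a state $y$ with $|q(y)|\le Cn^{3/4}$, and there are two cases.
\begin{itemize}
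\item If $\rho(Zy)<n^{4/5}$, then $|y|\le Cn^{4/5}\le|x|/2$, and the round ends.
\item If $\rho(Zy)\ge n^{4/5}$, then $y\in\cT$ and $|q(y)|/\rho(Zy)\le1/8$. The round continues with the tube control until the exit from $\cT$.
\end{itemize}
\end{enumerate}
We also take $s_*$ so large that every exit state with $\rho\le r$ has norm at most $s_*$.

\begin{lemma}
\label{lem:rounds}
For any value of $\delta$, under the round policy almost surely $|X_t|=O(\sqrt{t\log\log t})$, and either $X_t=0$ at arbitrarily large times or some tube control runs forever.
\end{lemma}
\begin{proof}
Let round $j$ start at time $t_j$, and put $s_j=|X_{t_j}|$. Every round contains a jump or lasts at least one time unit. So almost surely the number of rounds started by time $t$ is $O(t)$.

From the start of any round, follow the rounds until the norm is at most $s_*$, a steering fails, or a tube control starts. Each of the preceding rounds at least halves the norm. So the probability of a failure is at most
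\[
\sum_{l\ge0}C\exp\big(-c(2^ls_*)^{1/3}\big)\le\tfrac14 .
\]
By Lemma~\ref{lem:tube}(a), a tube control exits with $\rho>r$ with probability at most $1/4$. Hence, with conditional probability at least $1/2$, either a draining attempt follows or a tube control runs forever. L\'evy's zero-one law now gives the stated alternative.

By Borel--Cantelli, only finitely many rounds $j$ have both $s_j\ge\sqrt j$ and a failed steering. So for large $j$,
\begin{equation}
\label{eq:sj}
s_{j+1}\le\max\big\{s_j,\ C\sqrt j,\ CZ^*_{t_{j+1}}\big\}.
\end{equation}
During round $j$ we have $|X_t|\le C(1+s_j+Z_t^*)$. Thus $|X_t|=O(\sqrt t+Z_t^*)$, and \eqref{eq:T} completes the proof.
\end{proof}

\subsection{Balanced Networks of Effective Dimension Above Two}

\begin{theorem}
\label{thm:lower}
Consider a balanced network with $\delta>2$, and let $\gamma>2/(\delta-2)$. Under every policy, almost surely,
\[
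|X_t|\to\infty\qquad\mbox{or}\qquad\limsup_{t\to\infty}\frac{|X_t|}{t/(\log t)^\gamma}=\infty .
\]
\end{theorem}
\begin{proof}
Choose $0<\beta<\delta-2$ and $\gamma'<\gamma$ with $\beta\gamma'>2$. Put
\[
\phi_z(u)=\tfrac12\tr\big(\Gamma(u)D^2\rho^{-\beta}(z)\big)=\tfrac\beta2\,a_u\,\rho^{-\beta-2}(\beta+2-Q_u).
\]
This is linear in $u$ and negative on $\cU_0$. We use a Lagrange multiplier to handle the other allocations. For each $z\ne0$, the compact convex set $\{(\Delta(u),\phi_z(u)):u\in\cU\}$ is disjoint from the closed ray $\{0\}\times[0,\infty)$. Strict separation gives $\lambda\in\RL^M$ and $\lambda_0\ge0$ with $\lambda'\Delta(u)+\lambda_0\phi_z(u)<0$ on $\cU$. As $\cU_0$ is nonempty, $\lambda_0>0$, and we may take $\lambda_0=1$. This condition is open in $z$ and convex in $\lambda$. A partition of unity on the unit sphere therefore gives a smooth function $\lambda(z)$, homogeneous of degree $-\beta-2$, such that
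\[
\phi_z(u)+\lambda(z)'\Delta(u)\le-c\rho(z)^{-\beta-2}\qquad\mbox{for all }u\in\cU,\ z\ne0 .
\]

Define $G(x)=\rho(Zx)^{-\beta}+\lambda(Zx)'x$. Since $Z\Delta(u)=0$, we have $\cL_u\lambda=O(\rho^{-\beta-4})$, and one jump changes $\lambda$ by $O(\rho^{-\beta-3})$. Hence
\[
\cL_uG(x)=\phi_z(u)+\lambda(z)'\Delta(u)+O\big(\rho^{-\beta-2-\theta}+|x|\rho^{-\beta-4}\big).
\]
So there is a constant $\kappa_2$ such that, for every $B\ge1$, we have $\cL_uG\le0$ on
\[
\mathcal{R}_B=\{x:\ |x|\le B,\ \rho^2\ge\kappa_2B\},
\]
and $\frac12\rho^{-\beta}\le G\le2\rho^{-\beta}$ on $\mathcal{R}_B$ and one jump beyond it.

Let $B_n=4^nn^{-\gamma'}$. Let $F_n$ be the event that $X_{T_n}\in\mathcal{R}_{B_n}$ and the next exit from $\mathcal{R}_{B_n}$ is at a state with $\rho^2<\kappa_2B_n$. By optional stopping, for large $n$,
\[
\Prob(F_n)\le4\cdot2^{-n\beta}(\kappa_2B_n)^{\beta/2}=Cn^{-\beta\gamma'/2}.
\]
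So only finitely many $F_n$ occur. On the event that $|X_t|=O(t/(\log t)^\gamma)$, \eqref{eq:T} gives
\[
\sup_{t\le T_{n+1}}|X_t|=O(4^nn^{-\gamma}\log n),
\]
which is below $B_n$ for large $n$. Then $\rho(Z_t)^2\ge\kappa_2B_n$ throughout $[T_n,T_{n+1}]$ for all large $n$, and $|X_t|\to\infty$.
\end{proof}

\subsection{A Network That Must Be Flooded to Be Emptied}

In a critical network the first alternative of Theorem~\ref{thm:lower} always holds. We now show that in a balanced network it need not.

Fix $0<\epsilon<1$ and take servers $0,1,\ldots,6$. For $i=1,2,3$, servers $2i-1$ and $2i$ form a critical push-pull pair. Its \emph{slow} stream is pushed by $2i-1$ and pulled by $2i$, both with mean $1$. Its \emph{fast} stream runs in the opposite direction, with both means $\epsilon$. A seventh, \emph{common} stream visits servers $0,1,\ldots,6,0$ in this order, with all means $1$. The network is balanced, with flow rate $1/2$ on the common stream, $1/4$ on each slow stream and $1/(4\epsilon)$ on each fast stream.

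\begin{theorem}
\label{thm:flood}
This network has $d=3$ and $\delta>2$. If $\epsilon$ is small enough, then for every $0<\gamma<2/(\delta-2)$ it is emptiable by a policy under which $|X_t|=O(t/(\log t)^\gamma)$ almost surely. There is no such policy for any $\gamma>2/(\delta-2)$.
\end{theorem}

The reason is as follows. At zero drift the common stream disturbs all three pairs all the time. But server $0$ can pile up a large backlog for its own last operation, and the pairs are left undisturbed while it works this backlog off.

Here $\cE=\{y:y_0=0,\ y_{2i-1}=-y_{2i},\ i=1,2,3\}$. We use the coordinates $z_i=y_{2i-1}-y_{2i}$ and their Euclidean norm. By \eqref{eq:Zb}, an operation of mean $m$ raises $z_i$ by $m$ if it is done by server $2i-1$, and lowers $z_i$ by $m$ if it is done by server $2i$. Server $0$ does not move $z$. In particular $\tr\Gamma(u)\le6$ for all $u\in\cU$. Define the \emph{scale} of a state by
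\[
R(x)=\max\big(|Zx|,\,|x|^{3/4}\big).
\]

\begin{proof}
Every $u\in\cU_0$ gives time $1/2$ to each operation of the common stream. So $\Gamma(u)$ is diagonal with entries in $[1+\epsilon,2]$, and \eqref{eq:bounds} gives $\delta\ge2+\epsilon$. The last claim now follows from Theorem~\ref{thm:lower}.

Let $0<\gamma<2/(\delta-2)$ and $h(t)=t^{1/2}(\log t)^{-\gamma/2}$. Choose $t_*$ such that $h$ is increasing on $[t_*,\infty)$ and $h(t_*)\ge R_1$, where $R_1$ comes from Lemma~\ref{lem:flood} below. Run the round policy until the first time $t\ge t_*$ at which $R(X_t)\le h(t)$. Then abandon the current round and apply Lemma~\ref{lem:flood} with $\bar R=h(t)$. When that control ends, restart the round policy and repeat.

In the tube $R(x)\le C\rho(Zx)$. So by Lemmas~\ref{lem:rounds} and~\ref{lem:tube}(c), each run of the round policy is almost surely interrupted. Hence there are infinitely many floods. Each visits $0$ with conditional probability at least $c$. Each also contains a jump or lasts at least one time unit, so the floods do not accumulate in finite time. Thus $X_t=0$ at arbitrarily large times.

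Count floods as rounds. An abandoned round is followed by a flood, so there are still $O(t)$ rounds by time $t$. During a flood, and at the end of an abandoned round, $|X_t|\le8h(t)^2$. So \eqref{eq:sj} holds with $8h(t_{j+1})^2$ added to the maximum. As before, we get $|X_t|=O(\sqrt t+Z_t^*+h(t)^2)=O(t/(\log t)^\gamma)$.
\end{proof}

\begin{lemma}[Flood]
\label{lem:flood}
For small enough $\epsilon$ there are $R_1\ge1$ and $c>0$ with the following property. If $\bar R\ge\max(R(x),R_1)$, there is a control from $x$, of almost surely finite duration, that keeps $|X_t|\le8\bar R^2$ and visits $0$ with probability at least $c$. It contains a jump or lasts at least one time unit.
\end{lemma}
\begin{proof}
From a state $x$ of large scale $R=R(x)$, define a \emph{cycle} with three phases.
\begin{enumerate}
\item Steer to $AZx+R^{5/4}p$, using Lemma~\ref{lem:steer} with $n=R^{4/3}$.
\item For time $R^2$, all servers work on the common stream, with server $0$ pushing.
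\item For time $R^2$, server $0$ serves the last queue of the common stream. Both servers of pair $i$ work on their slow stream until $|z_i|\le1$, and on their fast stream from then on.
\end{enumerate}
The switch from high to low variance on reaching zero is an idea of \cite[Lemma~6]{GPZ}. Abort the cycle if the steering fails, or if the increment of $W$ since the start of phase~2 exceeds $R^{9/8}$ in norm. By Lemma~\ref{lem:steer} and \eqref{eq:bern}, an abort has probability at most $C\exp(-cR^{1/4})$. The constants $c,C$, and the meaning of ``large $R$'', may depend on $\epsilon$.

In phases 2 and 3 only the last common queue has a drift, equal to $+1$ and then $-1$. So until an abort all queues are at least $cR^{5/4}$, and the allocations are available. For large $R$ we have $|X_t|\le2R^2$ throughout the cycle and $|Z_t|\le2R$ throughout phase~1. A cycle that is not aborted ends with $|X|^{3/4}\le CR^{15/16}$.

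Let $Y$ be the final scale divided by $R$. As $\tr\Gamma\le6$, the final value of $Z$ has second moment at most $4R^2+12R^2$. The final value of $|X|^{3/2}$ has mean $o(R^2)$. Hence
\begin{equation}
\label{eq:Y2}
\Exp Y^2\le17\qquad\mbox{for large }R .
\end{equation}

To bound $\Prob(Y\le\epsilon^{1/4})$ from below, let $Z$ evolve by the rules of phases 2 and 3 without aborting or regard to availability. This changes probabilities by $o(1)$. At the end of phase~2, $\Exp|Z|^2\le10R^2$, so $|Z|\le5R$ with probability at least $3/5$. In phase~3 the coordinates move independently. Each is a simple symmetric walk with unit steps and total jump rate $2$ until it enters $[-1,1]$. By the central limit theorem, for large $R$ all three enter with probability at least
\[
p_0:=\tfrac12\,\Prob\big(\mathcal{N}(0,2)\ge5\big)^3,
\]
which does not depend on $\epsilon$. Their displacements after entering have total second moment at most $6\epsilon R^2$. So the displacement vector has norm above $\epsilon^{1/4}R/2$ with probability at most $24\sqrt\epsilon$. For small $\epsilon$ and large $R$ we conclude that $\Prob(Y\le\epsilon^{1/4})\ge p_0/2$.

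By \eqref{eq:Y2} and H\"older's inequality, for $0<\eta<1$,
\[
\Exp Y^\eta\le\epsilon^{\eta/4}+17^{\eta/2}(1-p_0/2)^{1-\eta/2}=:\chi .
\]
Choose $\eta$ so that the second term is below $1$, and then $\epsilon$ so small that $\chi<1$. Finally choose $R_0$ such that all the estimates above hold for $R>R_0$.

Now repeat cycles as long as the scale at the start of a cycle lies in $(R_0,2\bar R]$. The $\eta$-th powers of these scales contract in conditional mean by the factor $\chi$. So the repetition stops almost surely, and it stops above $2\bar R$ with probability at most $2^{-\eta}$. Otherwise it stops in the finite set $\{R(x)\le R_0\}$, and we finish with a draining attempt. For large enough $R_1$, the bound $|X_t|\le8\bar R^2$ holds throughout.
\end{proof}

\section{Closing Comments}

The rank condition of \cite{NRS} excludes positive recurrence, and for balanced networks it can be read from the mean work vectors $w_i$. The same vectors guarantee a null recurrent policy when the corank is one or two. Corollary~\ref{cor:servers}(c) shows that in each higher corank they do not always settle the matter. In a critical network the answer depends also on the variance of the work that each stream brings to each server, but not on the order of the operations.

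Identity \eqref{eq:lift} has a simple reading. A job that has been pushed must be finished before the network is empty. Its whole random work therefore counts from the moment of the push, and later scheduling decisions only affect when that work is revealed.

For balanced networks with $\delta>2$ that are not critical, we have no exact criterion for emptiability. Theorem~\ref{thm:flood} shows that one would have to allow for queues of order $|Z_t|^2$. We have also not treated the endpoint $\gamma=2/(\delta-2)$. By analogy with the rate of escape of Brownian motion \cite{DE}, we expect an integral test there. Finally, our proofs use exponential processing times, and we make no claim for other distributions.

\begin{thebibliography}{99}

\bibitem{KNW} A.~Kopzon, Y.~Nazarathy, G.~Weiss, A push--pull network with infinite supply of work, Queueing Systems 62 (2009) 75--111.

\bibitem{GLNWZ} Y.~Guo, E.~Lefeber, Y.~Nazarathy, G.~Weiss, H.~Zhang, Stability of multi-class queueing networks with infinite virtual queues, Queueing Systems 76 (2014) 309--342.

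\bibitem{NRS} Y.~Nazarathy, L.~Rojas-Nandayapa, T.~S.~Salisbury, Non-existence of stabilizing policies for the critical push-pull network and generalizations, arXiv:1208.5872 (2012).

\bibitem{Popov} S.~Popov, Recurrence and transience of open Jackson networks with balanced nodes, arXiv:2609.31183 (2026).

\bibitem{PPS} Y.~Peres, S.~Popov, P.~Sousi, Self-interacting random walks, arXiv:1203.3459 (2012).

\bibitem{ASS} S.~N.~Armstrong, B.~Sirakov, C.~K.~Smart, Fundamental solutions of homogeneous fully nonlinear elliptic equations, Communications on Pure and Applied Mathematics 64 (2011) 737--777. Theorem numbers refer to arXiv:0910.4002.

\bibitem{CC} L.~A.~Caffarelli, X.~Cabr\'e, Fully Nonlinear Elliptic Equations, American Mathematical Society, 1995.

\bibitem{Orn} D.~Ornstein, On the existence of stationary optimal strategies, Proceedings of the American Mathematical Society 20 (1969) 563--569.

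\bibitem{Meyn} S.~P.~Meyn, Control Techniques for Complex Networks, Cambridge University Press, 2008.

\bibitem{GPZ} O.~Gurel-Gurevich, Y.~Peres, O.~Zeitouni, Localization for controlled random walks and martingales, arXiv:1309.4512 (2013).

\bibitem{DE} A.~Dvoretzky, P.~Erd\H{o}s, Some problems on random walk in space, Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, 1951, 353--367.

\end{thebibliography}
\end{document}
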